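# A Superlinear Lower Bound on the Gradient Complexity of Optimization with Private Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lipschitz convex function on the unit ball of $\mathbb R^d$ can be minimized to accuracy $\alpha$ with $O(d\log(1/\alpha))$ subgradient queries. We show that this is impossible when the optimizer receives only $\rho$-zCDP messages about minibatches of subgradients. In this model, due to Menart and Nikolov, the previous lower bound for unrestricted optimizers never exceeds $d/\log(1/\alpha)$. We prove that
$$\tilde\Omega\Big(\tfrac1{\sqrt\rho}\min\Big\{\tfrac{\sqrt d}{\alpha},\ \big(\tfrac d\alpha\big)^{2/3},\ d^{4/3}\Big\}\Big)$$
queries are needed in expectation. This holds even for a single loss, and with no limit on batch sizes or on the number of distinct query points. At $\alpha=1/d$ the lower bound therefore rises from $\tilde\Omega(d)$ to $\tilde\Omega(d^{4/3}/\sqrt\rho)$. If the optimizer must tolerate oracle errors equal to an arbitrarily small constant fraction of $\alpha$, the bound becomes $\tilde\Omega(\rho^{-1/2}\min\{\sqrt d/\alpha^2,\ d^{3/4}/\alpha,\ d^{3/2}\})$. For a single loss and $\rho\le1$, this second bound is tight up to logarithmic factors when $\alpha\ge d^{-1/4}$ or $\alpha\le d^{-3/4}$.

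## 1 Introduction

In empirical risk minimization we are given convex Lipschitz losses $\ell_1,\dots,\ell_n$ and seek an approximate minimizer of their average over a bounded convex set in $\mathbb R^d$. For $n=1$, two classical methods determine the number of first order queries required. Subgradient descent uses $O(1/\alpha^2)$, and cutting plane methods use $O(d\log(1/\alpha))$ [NY83]. Under differential privacy, the best attainable accuracy is known [BST14], and much work has gone into reaching it with fewer queries [AFKT21, KLL21, CJJ+23]. Far less is known about lower bounds on the number of queries.

**Private oracles.** Menart and Nikolov [MN26] proposed a model that covers DP-SGD and many of its relatives. The optimizer sends a batch of queries to a proxy oracle. The proxy obtains the true values and subgradients, and replies with an arbitrary message that is $\rho$-zCDP with respect to those answers. The running time is the sum of the batch sizes. For $d\gtrsim1/\alpha^2$, their main theorem states the lower bound
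$$\Omega\Big(\min\Big\{\frac1{\alpha^2}\Big(\sqrt{\frac d\rho}+\frac d{\bar m\rho}\Big),\ \frac d{\log(1/\alpha)}\Big\}\Big),\tag{1}$$
where $\bar m\le\infty$ bounds the batch size. The second term can be dropped only for optimizers that use $O(d/\log(1/\alpha))$ distinct query points. They leave open whether that term is tight.

However small $\alpha$ and $\rho$ are, (1) does not exceed the cost of a non-private cutting plane method. It thus leaves open the possibility that, at high accuracy, a private oracle is as good as a true one. We rule this out.

### 1.1 Results

Throughout, $\tilde O$ and $\tilde\Omega$ hide factors polylogarithmic in $d$, $1/\alpha$ and $1/\rho$.

**Exact subgradients, private oracle.** Our main result, Theorem 1, is in the model of [MN26]. For every $n\ge1$, the expected running time is
$$\tilde\Omega\Big(\frac1{\sqrt\rho}\min\Big\{\frac{\sqrt d}\alpha,\ \Big(\frac d\alpha\Big)^{2/3},\ d^{4/3}\Big\}\Big).$$
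The theorem requires neither $d\gtrsim1/\alpha^2$ nor a limit on distinct queries, and every term scales with $1/\sqrt\rho$. For $\rho\le1$ it exceeds $d$ by a polynomial factor as soon as $\alpha$ is polynomially smaller than $d^{-1/2}$.

**Corollary (informal).** *Minimizing one loss to accuracy $1/d$ takes $O(d\log d)$ queries with a true oracle, but $\tilde\Omega(d^{4/3}/\sqrt\rho)$ queries with any $\rho$-zCDP proxy oracle.*

For constant $\rho$, the gain over (1) lies in the regime $\alpha<d^{-1/2}$. For larger $\alpha$ our bound is smaller than (1); see Remark 3.

**Approximate subgradients, private oracle.** Suppose the true oracle may err by $\beta\alpha$, for an arbitrarily small constant $\beta>0$. Theorem 11 then gives
$$\tilde\Omega\Big(\frac1{\sqrt\rho}\min\Big\{\frac{\sqrt d}{\alpha^2},\ \frac{d^{3/4}}\alpha,\ d^{3/2}\Big\}+\frac d{\bar m\rho}\min\Big\{\frac1{\alpha^2},\sqrt d\Big\}\Big).$$
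For $\rho\le1$ this is at least (1), up to logarithms. It passes the ceiling in (1) once $\alpha<d^{-1/4}$.

**Upper bound.** For one loss, $\tilde O\big(\min\{\alpha^{-2},d\}(1+\sqrt{d/\rho}+d/(\bar m\rho))\big)$ queries suffice with either kind of oracle (Theorem 2). For $\rho\le1$ and unrestricted batches, this matches Theorem 11 when $\alpha\ge d^{-1/4}$ or $\alpha\le d^{-3/4}$. With exact subgradients we match it at high accuracy only under weak privacy, $\sqrt d\le\rho\le d$. For exact subgradients and $\rho\le1$, a gap between $d^{4/3}$ and $d^{3/2}$ remains.

### 1.2 Techniques

We split the variable as $x=(y,z)$. The loss is a maximum of three kinds of terms.

- A *chain* reveals random orthonormal vectors $v_1,\dots,v_R$ one at a time. The vector $v_{j+1}$ appears only after a query correlates with $v_j$.
- A *wall* keeps useful queries near the span of the vectors already revealed.
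- A *barrier* hides the chain unless $z\approx Ay$, for a Gaussian matrix $A$. The rows of $A$ are divided into as many as $\tilde\Theta(d)$ blocks, and each subgradient involves at most one block.

To advance along the chain, the optimizer must compute $Ay$ for a suitable $y$. Take $\rho=1$ and consider two natural strategies. It can query every block afresh at each link, at cost about $dR$. Or it can learn $A$ on a $k$-dimensional subspace in advance. The second strategy costs only about $d\sqrt k$, because $m$ answers from one block in one batch can release $m^2$ nats about it. The wall makes such a subspace useless unless $R^2\sqrt k\gtrsim d$. Balancing $R=\sqrt k$ gives $R\approx d^{1/3}$.

To handle all strategies, we choose a block $A_i$ and a link $j$ on which the optimizer spends little. We stop the run when it reaches link $j$, and continue it $k$ times with independent copies of $v_j$. Together, these continuations predict $A_iy$ in $\Omega(k)$ robustly independent directions. This would be exponentially unlikely if block $i$ were deleted from the loss. Deleting the block changes only the answers that came from it, so group privacy shows that there were many such answers.

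The comparison with a deleted block is what avoids the ceiling in (1). The information bound of [MN26] charges each distinct query for revealing which term attains the maximum, and these charges use up its budget after about $d$ queries. In our comparison, an answer from another term costs nothing.

### 1.3 Related work

The model comes from [MN26]. So does the idea of applying group privacy to one piece of the loss while conditioning on the others. Locally private stochastic oracles were studied earlier in [ACMT21].

Our loss builds on several known constructions. The chain is Nemirovski's [Nem94]. The wall is a homogeneous variant of the one introduced by Bubeck, Jiang, Lee, Li and Sidford [BJL+19]. Marsden, Sharan, Sidford and Valiant [MSSV22] combined a chain with a random matrix barrier to prove memory lower bounds. Chen and Peng [CP23] isolated the task of passing the barrier while correlating with a fresh random vector, and they resampled that vector to obtain many independent solutions. Our continuations adapt this idea.

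The closest construction is that of Menart, Nikolov and Shamir [MNS26], also for bounded memory. They combine a chain, a barrier and a wall, and obtain chain length about $\sqrt{d/k}$ against a stored $k$-dimensional subspace. We impose the barrier through separate coordinates $z$ and use a narrow wall that is independent of $A$. This allows length about $d^{1/2}k^{-1/4}$.

Lower bounds for bounded memory, or for one-bit oracles [BKM25], do not directly apply here. Our optimizer has unlimited memory, and one private batch of size $d$ can carry order $d^2$ nats.

## 2 Preliminaries

**Notation.** Norms are Euclidean for vectors and spectral for matrices. We write $\mathcal B(r)$ for the centered ball of radius $r$, and $\Pi_U$ for the orthogonal projection onto a subspace $U$. We set
$$\lambda=\log\big(2d/\min\{\rho,1\}\big).$$

**Probability.** We use three standard estimates.

- **(F1)** If $v$ is uniform on the unit sphere of a $q$-dimensional subspace $U$, then $\Pr[|\langle v,w\rangle|>t\|\Pi_Uw\|]\le2e^{-qt^2/2}$ for every fixed $w$.
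- **(F2)** If $A$ has $p$ columns, at most $p$ rows, and independent $\mathcal N(0,1/p)$ entries, then $\Pr[\|A\|>3]\le e^{-p/2}$ [DS01].
- **(F3)** A Gaussian vector with covariance $\sigma^2I_b$ lies in a given ball of radius $t\sigma\sqrt b$ with probability at most $(t\sqrt e)^b$. This follows by multiplying the maximum density by the volume of the ball.

**Differential privacy.** A mechanism $\mathcal M$ is $\rho$-zCDP if $D_a(\mathcal M(G)\|\mathcal M(G'))\le a\rho$ for all $a>1$ and all datasets $G,G'$ that differ in one entry. Here $D_a$ is the Rényi divergence. For datasets that differ in $D$ entries, the bound is $a\rho D^2$ [BS16]. We need only $a=2$: the output laws $P,Q$ on two such datasets satisfy
$$\mathbb E_Q\big[(dP/dQ)^2\big]\le e^{2\rho D^2}.\tag{2}$$

**First order optimization.** A *$\delta$-oracle* for a convex $f:\mathbb R^d\to\mathbb R$ is a function that maps each $x\in\mathbb R^d$ to a pair $(a,g)$ with
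$$a\ge f(x)-\delta,\qquad f(w)\ge a+\langle g,w-x\rangle\quad\text{for all }w\in\mathbb R^d.$$
A $0$-oracle returns the value and a subgradient. We call it *exact*.

In each round, the optimizer uses its random seed and the earlier messages to choose two things:

- a batch of at most $\bar m\le\infty$ queries in $\mathbb R^d\times[n]$;
- a randomized response function on lists of pairs $(a,g)$.

It receives the output of that function on the true answers, computed with fresh randomness. The choice of response function corresponds to the side information in [MN26]. The optimizer *uses a $\rho$-private oracle* if every response function is $\rho$-zCDP with respect to its list of pairs. Empty batches carry no information, so we exclude them.

**Running time.** An optimizer is *$\alpha$-accurate for $\delta$-oracles* if its expected suboptimality for $\frac1n\sum_i\ell_i$ is at most $\alpha$. This must hold for all $1$-Lipschitz convex losses, all $\delta$-oracles for them, and all compact convex domains in $\mathcal B(1)$. Its *running time* is the supremum, over these instances, of the expected total number of queries. Rescaling to $L$-Lipschitz losses on $\mathcal B(B)$ multiplies $\alpha$ and $\delta$ by $BL$, and preserves privacy and running time.

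## 3 Non-smooth optimization with exact subgradients

**Theorem 1.** *There is a universal constant $C$ such that the following holds. Let $n\ge1$, $\rho>0$, $0<\alpha\le1/C$ and $d\ge C\lambda$. Every optimizer that uses a $\rho$-private oracle and is $\alpha$-accurate for exact oracles has running time*
$$\Omega\Big(\frac1{\sqrt\rho}\min\Big\{\frac{\sqrt d}\alpha,\ \frac{(d/\alpha)^{2/3}}{\lambda^{1/6}},\ \frac{d^{4/3}}{\lambda^{5/6}}\Big\}\Big).$$
*If in addition $\rho\ge\sqrt d$ and $\alpha\le d^{-7/8}$, the running time is $\Omega\big(d^{3/2}/(\lambda^{5/4}\sqrt\rho)\big)$.*

For comparison, the following upper bound is proved in Appendix A.

**Theorem 2.** *Let $n=1$, $\rho>0$, $\alpha\in(0,1/2]$ and $\bar m\in\mathbb N\cup\{\infty\}$. There is an optimizer that uses a $\rho$-private oracle, is $\alpha$-accurate for $(\alpha/4)$-oracles, and has running time*
$$\tilde O\Big(\min\Big\{\frac1{\alpha^2},d\Big\}\Big(1+\sqrt{\frac d\rho}+\frac d{\bar m\rho}\Big)\Big).$$

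**Remark 3.** We do not rely on (1), because the random projection lemma in Section 3.1 of the arXiv version of [MN26] does not hold as stated. In their notation, suppose the optimizer queries the true oracle at a fixed unit vector $w$ and outputs $W=\Pi_V^\perp w/\|\Pi_V^\perp w\|$. Then $\mathcal S=\{0\}$. For small $\alpha$, the vector $U=\Pi^\perp_{X,\mathcal S}\Pi_Z^\perp W$ has norm close to $1$ with high probability, while $\Pi_VU=0$. The lemma asserts that $\|U\|<2\|\Pi_VU\|+2\alpha$ with probability at least $0.9$. This optimizer is not accurate, but the proof of the lemma does not use accuracy. Our proofs use no result of [MN26].

### 3.1 Proof of Theorem 1

**Hard problem instance.** Let $p=\lfloor d/2\rfloor$. The construction takes positive integers $R,k,b$ and reals $\gamma\in(0,1/8]$ and $\eta>0$ that satisfy
$$\max\{R,\lambda\}\le k\le\frac p{1280},\qquad R\sqrt{\lambda k}\le\frac{\gamma p}{640},\qquad7\lambda\le b\le p,\qquad\eta\le\frac{\gamma}{20000}\sqrt{\frac bp}.\tag{3}$$
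Put $K=\lfloor p/b\rfloor$, $\theta=\sqrt{20\lambda/p}$ and $r=\max\{4\theta R,\gamma\}$. Then (3) gives
$$\theta r\le r\sqrt{20k/p}\le\gamma/8.\tag{4}$$

Write $x=(y,z_1,\dots,z_K)$ with $y\in\mathbb R^p$ and $z_i\in\mathbb R^b$. Any remaining coordinates are ignored. Draw matrices $A_1,\dots,A_K\in\mathbb R^{b\times p}$ with independent $\mathcal N(0,1/p)$ entries, and stack them into $A$. Independently, draw uniformly random orthonormal vectors $v_1,\dots,v_R\in\mathbb R^p$. For an offset $\kappa\in[0,1/(4R)]$, define
$$\begin{aligned}
h_i(x)&=\|z_i-A_iy\|,\\
W_j(y)&=\max\big\{\langle u,y\rangle:\ \|u\|\le1,\ |\langle u,v_l\rangle|\le\theta\text{ for all }l\le j\big\},\\
c_j(y)&=1-\kappa j-\langle v_j,y\rangle .
\end{aligned}$$
Let $u_j(y)$ be the maximizer of least norm in the definition of $W_j(y)$. It is a subgradient of $W_j$ at $y$. Let $\Pi_j^\perp$ project onto the orthogonal complement of $v_1,\dots,v_j$. Every unit vector in that complement is feasible, so
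$$W_j(y)\ge\|\Pi_j^\perp y\|.\tag{5}$$

The domain is $\mathcal B(4\sqrt R)$, and all $n$ losses equal the convex function
$$f(x)=\max\Big\{\max_{i\le K}h_i(x),\ \ \frac\eta rW_R(y),\ \ \eta\max_{j\le R}c_j(y)\Big\}.$$
Query indices are therefore irrelevant.

Suppose $\|A\|\le3$. Since $\eta\le\gamma\le r$, the loss is $4$-Lipschitz. Let $y^*=\sum_jv_j$. The point $(y^*,Ay^*)$ has norm at most $\sqrt{10R}$. At this point $h_i=0$, $c_j\le0$ and $W_R\le\theta R\le r/4$. Hence
$$\min_{\mathcal B(4\sqrt R)}f\le\eta/4.\tag{6}$$

The oracle chooses among the chain terms by a *selection rule*. This is a family of maps $\iota_j:\mathbb R^p\to[j]$, where $\iota_j$ depends only on $v_{\le j}$, with two properties.

- **(S1)** $c_{\iota_j(y)}(y)\ge\max_{l\le j}c_l(y)-2\gamma$.
- **(S2)** Either $\iota_R(y)=\iota_j(y)$ or $\iota_R(y)>j$. The first alternative holds whenever $\langle v_j,y\rangle\le\gamma$ and $|\langle v_l,y\rangle|<\gamma$ for all $l>j$.

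The *stage-$j$ oracle* $\mathcal O_j$ evaluates the terms
$$h_1,\ \dots,\ h_K,\ \ (\eta/r)W_j,\ \ \eta\,c_{\iota_j(y)}$$
at $x$ and *picks* the first one of largest value. It returns that value and a subgradient of that term. For $h_i$ it uses the gradient, or $0$ where $h_i$ vanishes. For the wall it uses $(\eta/r)u_j(y)$. The true oracle is $\mathcal O=\mathcal O_R$.

Let $\mathcal O_j^{-i}$ be defined like $\mathcal O_j$, with $h_i$ removed from the list. It does not depend on $A_i$, and it differs from $\mathcal O_j$ only at points where $\mathcal O_j$ picks $h_i$.

For Theorem 1 we use the *exact instance*. Here $\gamma=1/(8R)$, $\kappa=2\gamma$, and $\iota_j(y)$ is the least $l\le j$ that maximizes $c_l(y)$. Then $\mathcal O$ is exact and (S1) is immediate. Property (S2) holds because, under its hypothesis, $c_l(y)<1-2\gamma j-\gamma\le c_j(y)$ for all $l>j$. Section 4 uses a different rule, so we prove the main estimate for every selection rule.

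**Proposition 4.** *Assume (3). Consider an optimizer that accesses $\mathcal O$ through a $\rho$-private oracle. Suppose that, on every realization of the instance with $\|A\|\le3$, it makes at most $T$ queries in expectation and has expected suboptimality at most $\eta/400$. Put*
$$M=\frac{1000T}K,\qquad M'=\Big\lfloor\frac MR\Big\rfloor,\qquad S=M\min\{M,\bar m\}+kM'\min\{M',\bar m\}.$$
*Then $\rho S\ge kb$.*

If $T>e^{2\lambda}$, then $M\ge1$ and $\rho S\ge\rho M\ge d^2b/p\ge kb$. So assume $T\le e^{2\lambda}$. We modify the optimizer so that it stops and outputs $0$ before any batch that would take it past $100T$ queries. We regard its output as a final batch of one point, which is not answered. On every transcript it now submits at most $N=\lfloor100T\rfloor+1$ points, and $N+1\le e^{3\lambda}$.

**Dividing the run into phases.** Define the *exit set*
$$E_j=\big\{x:\ \langle v_j,y\rangle>\gamma,\ \ W_j(y)\le2r,\ \ h_i(x)\le2\eta\text{ for all }i\big\}.$$
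It depends only on $A$ and $v_{\le j}$. A query outside $E_j$ is unlikely to reveal later vectors.

**Lemma 5.** *Fix $j\le R$, $A$, $v_{\le j}$ and a point $x\notin E_j$. With probability at least $1-4Re^{-5\lambda}$ over $v_{>j}$, we have $\mathcal O(x)=\mathcal O_j(x)$ and $f(x)\ge\eta/2$.*

*Proof.* Each $v_l$ with $l>j$ is uniform on the unit sphere of a subspace of dimension $p-j\ge p/2$. By (F1) and (5), with the stated probability,
$$|\langle v_l,u_j(y)\rangle|\le\theta\quad\text{and}\quad|\langle v_l,y\rangle|\le\theta W_j(y)\qquad\text{for all }l>j.$$
Assume these inequalities. The first makes $u_j(y)$ feasible for $W_R$, whose feasible set is contained in that of $W_j$. Hence $W_R(y)=W_j(y)$ and $u_R(y)=u_j(y)$. So the lists of the two oracles can differ only in the chain term.

Let $F=\max\{W_j(y)/r,\ \max_ih_i(x)/\eta\}$. By (4), $|\langle v_l,y\rangle|\le\gamma F/8$ for all $l>j$.

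Suppose $F\le2$. Then $x\notin E_j$ forces $\langle v_j,y\rangle\le\gamma$. By (S2), $\iota_R(y)=\iota_j(y)$, so the answers agree. Also $f(x)\ge\eta c_j(y)\ge\eta(1-\frac14-\gamma)\ge\eta/2$.

Suppose $F>2$. Then $f(x)\ge\eta F>2\eta$. If $\iota_R(y)=\iota_j(y)$, the answers agree. Otherwise $l=\iota_R(y)>j$. By (S1), both $c_l(y)$ and $c_{\iota_j(y)}(y)$ are at most
$$c_l(y)+2\gamma\le1+\gamma F/8+2\gamma<F.$$
Neither oracle picks its chain term, so the answers again agree. ∎

The *staged run* keeps a counter $J$, initially $1$. Each submitted batch is first tested: while $J\le R$ and the batch contains a point of $E_J$, we increase $J$ by one. If $J$ reaches $R+1$, the run stops and is called *complete*. Otherwise the proxy answers the batch using $\mathcal O_J$ in place of $\mathcal O$. *Phase $j$* consists of the batches answered while $J=j$, and may be empty. Let $D_{i,j}$ be the number of queries in phase $j$ at which $\mathcal O_j$ picks $h_i$.

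**Lemma 6.** *There are $i\in[K]$ and $j\in[R]$ such that, with probability at least $0.7$, the staged run is complete, $\sum_{l<j}D_{i,l}\le M$, and $D_{i,j}\le M'$.*

*Proof.* Use the same coins in the real run and the staged run. Fix $q\le N$ and $j\le R$. Consider the event that the staged run submits a $q$-th point and that the counter equals $j$ after that point's batch is tested. This event depends only on the coins, $A$ and $v_{\le j}$. On this event the point is determined by the same variables, and it lies outside $E_j$. So Lemma 5 applies to it.

For fixed $q$ these events are disjoint. Thus, except with probability $4NRe^{-5\lambda}\le0.01$, the conclusion of Lemma 5 holds for every such point. In that case the two runs agree until the staged run stops. Moreover, if the staged run is incomplete, then the real output has loss at least $\eta/2$.

We bound the probability of such an output. By (F2), $\|A\|>3$ has probability at most $0.01$. On the other instances, Markov's inequality bounds the probability of truncation by $0.01$. By (6) and Markov's inequality, the untruncated output has loss at least $\eta/2$ with probability at most $0.01$. So the staged run is complete with probability at least $0.9$.

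We always have $\sum_{i,j}D_{i,j}\le100T$. Choose $(i,j)$ uniformly at random. By Markov's inequality, each of the events $\sum_lD_{i,l}>M$ and $D_{i,j}>M/R$ has probability at most $0.1$. Since $D_{i,j}$ is an integer, the lemma follows by averaging. ∎

**Repeating one phase.** Fix $i,j$ as in Lemma 6. The *forked experiment* consists of a trunk and $k$ branches.

The *trunk* is the staged run up to the moment when a batch is about to be tested against $E_j$ for the first time. It does not use $v_j,\dots,v_R$. If that moment never comes, there are no branches.

For $s=1,\dots,k$, *branch $s$* draws an independent uniform unit vector $v^{(s)}$ orthogonal to $v_{<j}$. It resumes the optimizer from the end of the trunk and runs phase $j$ with $v_j=v^{(s)}$, using fresh coins for the response functions. It ends when the optimizer halts or a batch meets $E_j$. In the latter case, the first point of that batch in $E_j$ is the *exit point* $x^{(s)}=(y^{(s)},z^{(s)})$.

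We also ration block $i$. The trunk has budget $M$, and each branch has its own budget $M'$. When a batch is to be answered, let $D$ be the number of its queries at which $\mathcal O_J$ picks $h_i$. If $D$ is at most the remaining budget, we use $\mathcal O_J$ and charge $D$ to the budget. Otherwise we use $\mathcal O_J^{-i}$ and charge nothing.

Call branch $s$ *good* if it has an exit point, $h_i(x^{(s)})\le2\eta$, and $y^{(s)}$ is at distance at least $\gamma/2$ from the span of the $y$-parts of all earlier exit points. Let $\mathcal E$ be the event that at least $k/2$ branches are good.

**Lemma 7.** *In the forked experiment, $\Pr[\mathcal E]\ge1/5$.*

*Proof.* Fix $s$. Without rationing, the trunk followed by branch $s$ has the law of the staged run through phase $j$. On the event of Lemma 6, rationing changes no answer. So branch $s$ has an exit point with probability at least $0.7$.

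Let $U$ be the span of $v_{<j}$ and the $y$-parts of the earlier exit points. Write $v=v^{(s)}$ and $\epsilon=\|\Pi_Uv\|$. Given the trunk and the earlier branches, $v$ is a uniform unit vector orthogonal to $v_{<j}$. Hence $\mathbb E[\epsilon^2]\le k/(p-j+1)\le2k/p$. So $\epsilon\le\sqrt{20k/p}$, except with probability $0.1$. When this holds, (4) and $r\ge\gamma$ give $r\epsilon\le\gamma/8$ and $\epsilon\le1/8$.

Decompose $y^{(s)}=y_0+tv+e$, where $y_0\in\operatorname{span}(v_{<j})$ and $e$ is orthogonal to $v_{<j}$ and $v$. Membership in $E_j$ and (5) give $t>\gamma$ and $\|e\|\le2r$. The vector $v-\Pi_Uv$ is orthogonal to $U$ and has norm at most $1$. Therefore
$$\operatorname{dist}(y^{(s)},U)\ge\langle v-\Pi_Uv,\ y^{(s)}\rangle=t(1-\epsilon^2)-\langle\Pi_Uv,e\rangle\ge\frac{63}{64}\gamma-\frac\gamma4\ge\frac\gamma2.$$
Membership in $E_j$ also gives $h_i(x^{(s)})\le2\eta$. So each branch is good with probability at least $0.6$. The expected fraction of good branches is at most $\frac12+\frac12\Pr[\mathcal E]$, which proves the lemma. ∎

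**Bounding the information obtained.** The tests against the exit sets depend on $A_i$. We remove this dependence by fixing their outcomes in advance. A *schedule* $\sigma$ specifies:

- the indices of the batches at which the $j-1$ increments of the counter occur in the trunk;
- for each branch, either "none" or the position of its exit point among the points submitted along the trunk and that branch.

There are at most $(N+1)^{R+k}\le e^{6\lambda k}$ schedules.

Let $P_\sigma$ be the law of the forked experiment in which no tests are made, and increments and exit points are dictated by $\sigma$. If a dictated position does not occur, that branch has no exit point. Good branches and the event $\mathcal E$ are defined as before. With the same coins, a forked experiment that has branches coincides with the dictated experiment for its own schedule. So Lemma 7 gives
$$\sum_\sigma P_\sigma(\mathcal E)\ge1/5.\tag{7}$$
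Let $Q_\sigma$ be the law of the same dictated experiment when every batch is answered using $\mathcal O_J^{-i}$. Both laws include the matrix $A$ and the random vectors.

**Lemma 8.** *For every schedule $\sigma$, we have $P_\sigma(\mathcal E)\le e^{\rho S}\sqrt{Q_\sigma(\mathcal E)}$.*

*Proof.* Condition on $A$, $v_{<j}$, $v^{(1)},\dots,v^{(k)}$ and the optimizer's seed. These have the same law in both experiments. List the messages of the trunk and then those of each branch. There are at most $(k+1)N$ messages.

The earlier messages determine the $t$-th batch and its response function. They also determine the charge $D_t$ that the rationing rule assigns to this batch. The inputs to the response function in the two experiments differ in at most $D_t$ entries. By (2), the conditional likelihood ratio $L_t$ of the $t$-th message satisfies
$$\mathbb E_{Q_\sigma}[L_t^2\mid\text{earlier messages}]\le e^{2\rho D_t^2}.$$
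So the partial products of $L_t^2e^{-2\rho D_t^2}$ form a supermartingale under $Q_\sigma$, as in a Rényi privacy filter [FZ21].

On every sequence of messages, the budgets and $D_t\le\bar m$ imply $\sum_tD_t^2\le S$. Therefore $\mathbb E_{Q_\sigma}[(dP_\sigma/dQ_\sigma)^2]\le e^{2\rho S}$. This remains true after we remove the conditioning. The lemma follows from the Cauchy–Schwarz inequality. ∎

**Bounding the information needed.** Without access to block $i$, the optimizer is very unlikely to produce many good branches.

**Lemma 9.** *For every schedule $\sigma$, we have $Q_\sigma(\mathcal E)\le2^ke^{-4kb}$.*

*Proof.* Under $Q_\sigma$, the matrix $A_i$ is independent of the collection of exit points. Condition on these points. Fix a set of $\lceil k/2\rceil$ branches whose exit points satisfy the distance condition, and reveal their vectors $A_iy^{(s)}$ in increasing order of $s$.

Given the earlier vectors, the next one is Gaussian with covariance $\tau^2I_b$, for some $\tau\ge\gamma/(2\sqrt p)$. By (3), $2\eta\le\tau\sqrt b/5000$. So by (F3), it lies within $2\eta$ of $z_i^{(s)}$ with probability at most $(\sqrt e/5000)^b\le e^{-8b}$. All the chosen branches are therefore good with probability at most $e^{-4kb}$. There are at most $2^k$ sets of branches. ∎

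*Proof of Proposition 4.* By (7) and Lemmas 8 and 9,
$$\tfrac15\le e^{6\lambda k}\,e^{\rho S}\,2^{k/2}e^{-2kb}.$$
Condition (3) forces $\lambda\ge2$, so $5\cdot2^{k/2}\le e^{\lambda k}$. Hence $\rho S\ge2kb-7\lambda k\ge kb$. ∎

**Completing the proof of Theorem 1.** Rescale an $\alpha$-accurate optimizer to $4$-Lipschitz losses on $\mathcal B(4\sqrt R)$. Its accuracy becomes $16\sqrt R\,\alpha$, which equals $\eta/400$ if we set
$$\eta=6400\sqrt R\,\alpha.$$
The last condition of (3) then reads $b\ge C_0\alpha^2Rp/\gamma^2$, for a universal constant $C_0$.

**Corollary 10.** *There is a universal constant $c_1>0$ with the following property. If $R^2\lambda\le c_1\gamma d$ and $\alpha^2R\le c_1\gamma^2$, then $k$ and $b$ can be chosen so that (3) holds and Proposition 4 gives*
$$T=\Omega\Big(\frac1{\sqrt\rho}\min\Big\{\frac{Rd}{\sqrt\lambda},\ \frac{\gamma\sqrt{Rd}}\alpha\Big\}+\frac{Rd}{\bar m\rho}\Big).$$

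*Proof.* Take $k=R^2\lceil\lambda\rceil$ and $b=\lceil\max\{7\lambda,\ C_0\alpha^2Rp/\gamma^2\}\rceil$. These satisfy (3) when $c_1$ is small enough. Put $\mu=M/R$. Since $k\ge R^2$, we have $S\le2k\mu\min\{\mu,\bar m\}$. Proposition 4 gives
$$\mu\ge\max\Big\{\sqrt{\frac b{2\rho}},\ \frac b{2\bar m\rho}\Big\}.$$
Now $T=KR\mu/1000$ and $K\ge p/(2b)$. So $T=\Omega\big(Rp/\sqrt{b\rho}+Rp/(\bar m\rho)\big)$. Substituting $b$ finishes the proof. ∎

Use the exact instance, where $\gamma=1/(8R)$. Corollary 10 applies to every integer $R$ with
$$1\le R\le R_1:=\Big(\frac{c_1}{64}\min\Big\{\frac d\lambda,\frac1{\alpha^2}\Big\}\Big)^{1/3},$$
and it yields
$$T=\Omega\Big(\frac1{\sqrt\rho}\min\Big\{\frac{Rd}{\sqrt\lambda},\ \frac{\sqrt d}{\alpha\sqrt R}\Big\}\Big).$$
The two terms are equal at $R_0=(\lambda/(\alpha^2d))^{1/3}$. When $C$ is large enough, $R_1\ge1$ and $R_0^3\le c_1/(64\alpha^2)$.

If $R_0\le1$, take $R=1$. This gives $T=\Omega(\sqrt d/(\alpha\sqrt\rho))$. Otherwise take $R=\lfloor\min\{R_0,R_1\}\rfloor$, which is $\Omega(\min\{R_0,(d/\lambda)^{1/3}\})$. The first term is then the smaller one, so
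$$T=\Omega\Big(\frac1{\sqrt\rho}\min\Big\{\frac{(d/\alpha)^{2/3}}{\lambda^{1/6}},\ \frac{d^{4/3}}{\lambda^{5/6}}\Big\}\Big).$$
This proves the first claim.

For the second claim, take $k=\lfloor p/1280\rfloor$, $b=\lceil7\lambda\rceil$ and $R=\lfloor c(d/\lambda)^{1/4}\rfloor$, for a small constant $c$. The second and fourth conditions in (3) require $R^2\sqrt{\lambda k}/p$ and $\alpha^2R^3p/\lambda$ to be below small constants. Both hold for small $c$, because $\alpha\le d^{-7/8}$. The other conditions, and $R\ge1$, hold for large $C$.

If $M'\ge1$, then $T\ge KR/1000=\Omega((d/\lambda)^{5/4})$. If $M'=0$, Proposition 4 gives $\rho M^2\ge kb$, so $T=\Omega(d^{3/2}/\sqrt{\lambda\rho})$. Since $\rho\ge\sqrt d$, either bound implies the claim. ∎

## 4 Non-smooth optimization with approximate subgradients

An exact oracle must keep the links of the chain in order through their offsets, which limits the margin $\gamma$ to order $1/R$. An approximate oracle can keep them in order by rounding, and this allows a constant margin.

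**Theorem 11.** *For every $\beta\in(0,1/4]$ there is a constant $C_\beta$ such that the following holds. Let $n\ge1$, $\rho>0$, $0<\alpha\le1/C_\beta$ and $d\ge C_\beta\lambda$. Every optimizer that uses a $\rho$-private oracle and is $\alpha$-accurate for $\beta\alpha$-oracles has running time*
$$\Omega_\beta\Big(\frac1{\sqrt\rho}\min\Big\{\frac{\sqrt d}{\alpha^2},\ \frac{d^{3/4}}{\alpha\lambda^{1/4}},\ \frac{d^{3/2}}\lambda\Big\}+\frac d{\bar m\rho}\min\Big\{\frac1{\alpha^2},\sqrt{\frac d\lambda}\Big\}\Big).$$

For $n=1$ and $\rho\le1$, Theorems 2 and 11 determine the complexity in two regimes. It is $\tilde\Theta\big(\alpha^{-2}(\sqrt{d/\rho}+d/(\bar m\rho))\big)$ when $\alpha\ge d^{-1/4}$. It is $\tilde\Theta(d^{3/2}/\sqrt\rho)$ when $\alpha\le d^{-3/4}$ and $\bar m\ge\sqrt{d/\rho}$. The oracle in the proof is a fixed function of the query, so its errors do not adapt to the run.

*Proof.* Use the construction of Section 3.1 with $\gamma=\beta/800$ and $\kappa=0$. Let $\iota_j(y)$ be the least $l\le j$ that maximizes the score
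$$\Big\lfloor\frac12-\frac{\langle v_l,y\rangle}{2\gamma}\Big\rfloor.$$
Property (S1) holds because $\lfloor a\rfloor\ge\lfloor a'\rfloor$ implies $a>a'-1$. Under the hypothesis of (S2), index $j$ has score at least $0$ and every later index has score $0$. Ties go to the least index, so (S2) holds.

The oracle $\mathcal O$ returns a tangent of one of the convex terms of $f$, and this tangent is a global minorant of $f$. By (S1), the returned value is at least $f(x)-2\gamma\eta$. Since $2\gamma\eta=\beta\eta/400$, it is a $\beta\alpha$-oracle after rescaling.

Corollary 10 therefore applies with some integer $R=\Theta_\beta(\min\{\alpha^{-2},\sqrt{d/\lambda}\})$. For this choice,
$$\frac{Rd}{\sqrt\lambda}=\Theta_\beta\Big(\min\Big\{\frac d{\alpha^2\sqrt\lambda},\frac{d^{3/2}}\lambda\Big\}\Big),\qquad\frac{\gamma\sqrt{Rd}}\alpha=\Theta_\beta\Big(\min\Big\{\frac{\sqrt d}{\alpha^2},\frac{d^{3/4}}{\alpha\lambda^{1/4}}\Big\}\Big).$$
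The theorem follows because $d/\sqrt\lambda\ge\sqrt d$. ∎

## References

- **[ACMT21]** J. Acharya, C. Canonne, P. Mayekar, H. Tyagi. Information-constrained optimization: can adaptive processing of gradients help? NeurIPS 2021.
- **[AFKT21]** H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. ICML 2021.
- **[BDKU20]** S. Biswas, Y. Dong, G. Kamath, J. Ullman. CoinPress: practical private mean and covariance estimation. NeurIPS 2020.
- **[BJL+19]** S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. NeurIPS 2019.
- **[BKM25]** A. Basu, P. Kerger, M. Molinaro. Tight lower bounds for binary first-order oracles for convex optimization. arXiv:2511.02082.
- **[BS16]** M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.
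- **[BST14]** R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS 2014.
- **[CJJ+23]** Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, K. Tian. ReSQueing parallel and private stochastic convex optimization. FOCS 2023.
- **[CP23]** X. Chen, B. Peng. Memory-query tradeoffs for randomized convex optimization. FOCS 2023.
- **[DS01]** K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
- **[FZ21]** V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS 2021.
- **[Grü60]** B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* 10, 1960.
- **[KLL21]** J. Kulkarni, Y. T. Lee, D. Liu. Private non-smooth ERM and SCO in subquadratic steps. NeurIPS 2021.
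- **[MN26]** M. Menart, A. Nikolov. On the gradient complexity of private optimization with private oracles. COLT 2026, PMLR 336:5115–5158; arXiv:2511.13999.
- **[MNS26]** M. Menart, A. Nikolov, O. Shamir. Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827.
- **[MSSV22]** A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. COLT 2022.
- **[Nem94]** A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity* 10, 1994.
- **[NOR10]** A. Nemirovski, S. Onn, U. Rothblum. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.* 35, 2010.
- **[NY83]** A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

## Appendix A. Proof of Theorem 2

We combine iterative clipping, as in [BDKU20], with an accuracy certificate, as in [NOR10].

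**Estimating one subgradient.** Fix a query $x$, and let $g$ be the vector that the true oracle returns there. It is the slope of a global minorant of a $1$-Lipschitz function, so $\|g\|\le1$. We maintain an estimate $\hat g$ and a radius $s$ with $\|g-\hat g\|\le s$, starting from $\hat g=0$ and $s=1$.

Query $x$ in a batch of $m$ copies. The response function subtracts $\hat g$ from each returned vector and projects the result onto $\mathcal B(s)$. It averages these vectors and adds noise $\mathcal N\big(0,\frac{2s^2}{m^2\rho}I_d\big)$. The sensitivity is $2s/m$ on all datasets, so this Gaussian mechanism is $\rho$-zCDP [BS16].

Let $\zeta\in(0,1)$ and $D=C'(d+\log(1/\zeta))$, for a large constant $C'$. Take $m=\min\{\bar m,\lceil\sqrt{D/\rho}\rceil\}$, and average the replies to $\lceil D/(m^2\rho)\rceil$ such batches. With probability at least $1-\zeta$, this estimates $g-\hat g$ to within $s/2$. We then update $\hat g$ and halve $s$. Each halving costs $O(1+\sqrt{D/\rho}+D/(\bar m\rho))$ queries. After $O(\log(1/\alpha))$ halvings, $\|g-\hat g\|\le\alpha/16$. We finally project $\hat g$ onto $\mathcal B(1)$, which does not increase the error.

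**Optimizing.** Let $\mathcal W$ be the domain. We generate points $x_t\in\mathcal W$, with estimates $\hat g_t$, such that
$$\max_{w\in\mathcal W}\min_t\ \langle\hat g_t,x_t-w\rangle\le\alpha/4.\tag{8}$$
Projected gradient descent achieves (8) in $O(1/\alpha^2)$ steps, by its regret bound for linear losses.

The center of gravity method, run in the affine hull of $\mathcal W$, achieves (8) in $O(d\log(1/\alpha))$ steps. To see this, suppose some $w$ violates (8). Then the set $w+\frac\alpha8(\mathcal W-w)$ survives every cut, and its relative volume is at least $(\alpha/8)^d$. Each cut retains at most a $1-1/e$ fraction of the volume [Grü60], which bounds the number of steps.

Run whichever method needs fewer steps. By the minimax theorem, (8) yields convex weights $\pi_t$ with $\sum_t\pi_t\langle\hat g_t,x_t-w\rangle\le\alpha/4$ for all $w\in\mathcal W$. Output $\bar x=\sum_t\pi_tx_t$. If every estimate is accurate, then for all $w\in\mathcal W$,
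$$f(\bar x)-f(w)\le\frac\alpha4+\sum_t\pi_t\langle g_t,x_t-w\rangle\le\frac\alpha4+\frac\alpha4+\frac\alpha8.$$
Choose $\zeta$ so that the total failure probability is at most $\alpha/8$. Suboptimality never exceeds $2$, so failures add at most $\alpha/4$ to its expectation. The optimizer is therefore $\alpha$-accurate. Multiplying the number of steps by the cost of one estimate gives the stated running time. ∎
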